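# Decentralizing Safe Maximum Entropy Policies under Monotone Joint Costs: An Exact One-Step Limit and Markov Game Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe maximum entropy (MaxEnt) multi-agent reinforcement learning replaces a joint policy by independent local policies while constraining the Conditional Value-at-Risk (CVaR) of a joint cost. We determine the exact worst-case price of this replacement in large one-step games with identical finite action sets, additive rewards and monotone costs, allowing any fixed positive tolerance in the constraint. Suppose that a joint policy of $n$ agents is safe at risk level $n^{-\theta}$ and has density at most $\exp(n^\kappa)$, $\kappa<1$, relative to a fixed reference policy played independently by all agents. The best guaranteed decentralized value per agent converges to a single-agent optimization problem that depends on $(\kappa,\theta)$ only through $\lambda=(1+\theta)/(1-\kappa)$. For Boltzmann references, the largest price over all action sets is exactly $\log\lambda-1+1/\lambda$ nats per agent when $\lambda\le2$. Beyond $\lambda=2$ the formula breaks down, and splitting identical agents into roles does strictly better. The price never exceeds one nat. For finite-horizon Markov games with heterogeneous agents, stochastically monotone cost critics and reference probabilities bounded below, we prove a corresponding upper bound, using a shared lottery when there are several constraints. The results concern existence of policies, not efficient learning.

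## 1 Introduction

Safe multi-agent reinforcement learning (MARL) has to reconcile independent exploration with a joint safety requirement. Each agent draws its own action, but a violation may be caused by a rare combination of many draws. Liu et al. (2026) address this conflict with WCMASAC. Their method combines sequential MaxEnt updates (Liu et al. 2023), CVaR constraints (Yang et al. 2021), and a cost critic factorized under the Risk-sensitive Individual-Global-Max (RIGM) principle (Shen et al. 2023). Its analysis treats the joint soft policy update as a sum of local updates.

A joint soft update generally correlates the agents, whereas local updates produce a product distribution. This leaves a basic question: **if a team can explore safely with coordination, how much reward and entropy must it give up to explore safely without it?** Divergence gaps between joint and independent policies are known (Gupta et al. 2026). They do not answer the question, because a nearby product policy can be almost surely unsafe.

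We answer it for monotone joint costs, the structure imposed by mixing networks such as QMIX (Rashid et al. 2020). No smoothness or locality of the cost is assumed.

The closest mathematical work concerns sharp thresholds and influential coalitions. The theorem of Kahn, Kalai, and Linial (1988) shows that a small coalition can turn a moderately likely monotone event into a very likely one. Friedgut and Kalai (1996) obtain the same effect from a small change of bias under symmetry. Filmus et al. (2019) and Chattopadhyay and Gurumukhani (2026) treat coalitions in more general product spaces, and Keevash et al. (2019) treat sparse events. Bourgain, Kahn, and Kalai (2014) boost events of polynomially small probability and give random-clause obstructions at stretched-exponentially small probability. Our problem lies in the latter regime. It also requires optimizing over all product policies, of which coalitions are a special case.

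The contributions are as follows.

1. For one-step games with identical agents, additive rewards and monotone costs, we obtain an exact formula for the limiting worst-case decentralized value (Theorem 1).
2. For Boltzmann references, we evaluate the worst case over action sets in closed form for $\lambda\le2$, and show that $\lambda=2$ is a transition to role specialization (Theorem 2).
3. For monotone costs and nonzero action probabilities bounded below, we show that one fixed distortion of the local policies restores safety. The number of exceptional agents it needs is independent of team size (Theorem 3).
4. We extend the guarantee to Markov games with monotone distributional critics and any number of CVaR constraints (Theorem 4).

## 2 Preliminaries and Problem Formulation

### 2.1 Constrained Cooperative Markov Game

There are $n$ agents, finite state and action sets, and a horizon $T$. The team receives rewards $R_t(s,\mathbf a)$. It also accumulates nonnegative stage costs into totals $C_1,\dots,C_h\in[0,1]$, where the list pools the constraints of all agents. The soft value of a Markov joint policy $\Pi$ at temperature $\beta>0$ is

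$$J(\Pi)=\mathbb E^\Pi\sum_{t=1}^T\Big(R_t(s_t,\mathbf a_t)+\beta\mathcal H(\Pi_t(\cdot|s_t))\Big).$$

A policy is *decentralized* if it is a product distribution at each $(t,s)$. Its entropy is then the sum of the local entropies, as in WCMASAC. Logarithms are natural.

**Definition 1 (Coordination).** A distribution $\Pi$ on joint actions is *$K$-coordinated* over a product distribution $\boldsymbol\pi$ if $\Pi(\mathbf a)\le e^K\boldsymbol\pi(\mathbf a)$ for all $\mathbf a$.

One example is a central filter that resamples from $\boldsymbol\pi$ until the joint action is safe, with acceptance probability at least $e^{-K}$. Another is $\Pi\propto\exp((Q-U)/\beta)$, where $Q$ is additive over agents and the safety penalty $U$ lies in $[0,\beta K]$. This is the form of the joint update (14) of Liu et al. (2026) when the reward critic is additive.

### 2.2 Safety under Monotone Joint Costs

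For $\omega\in(0,1)$, we use the formula of Rockafellar and Uryasev (2000):

$$\mathrm{CVaR}_\omega(C)=\min_x\big\{x+\omega^{-1}\mathbb E(C-x)_+\big\}.\tag{1}$$

The expectation includes the agents' own randomization.

**Definition 2 (Monotonicity).** Order each agent's actions from most to least cautious. A function of the joint action is *monotone* if it is nondecreasing in every coordinate. A set is a *down-set* if lowering any action preserves membership.

A monotone mixer of local scores has this property once each agent's actions are sorted by score. Section 4 shows that RIGM alone is too weak for our results.

For a distribution $\rho$ on an ordered set, write $\bar\rho(a)$ for the probability of an action at least $a$. Its *proportional hazards transform* $\rho^{[\lambda]}$ (Wang 1995) is defined by

$$\overline{\rho^{[\lambda]}}(a)=\bar\rho(a)^\lambda .$$

For integer $\lambda$, this is the law of the most cautious of $\lambda$ independent draws.

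## 3 Method

Section 3.1 states the exact limit. Section 3.2 gives the two results from which it follows. Section 3.3 returns to Markov games.

### 3.1 The Worst-Case Price of Decentralization

Let $T=h=1$. Fix the action set $[k]$, a full-support reference $\pi$ on $[k]$, and a tolerance $\varepsilon\in(0,1)$. The team reward is $\sum_iR(a_i)$. A product policy $\boldsymbol\nu$ has value $\sum_i v(\nu_i)$, where

$$v(\nu)=\mathbb E_\nu R+\beta\mathcal H(\nu).$$

Let $K_n\ge1$ and $\omega_n\in(0,1/2]$ satisfy

$$K_n=n^{\kappa+o(1)},\qquad \omega_n=n^{-\theta+o(1)},\qquad 0\le\kappa<1,\quad 0\le\theta<\infty,\tag{2}$$

and put

$$\lambda_*=\frac{1+\theta}{1-\kappa}.$$

An *instance* is a monotone cost $c:[k]^n\to[0,1]$ and a threshold $d$ such that some policy that is $K_n$-coordinated over $\pi^{\otimes n}$ has $\mathrm{CVaR}_{\omega_n}(c)\le d$. Such a joint policy has value $v(\pi)+o(1)$ per agent, by (13) below. The value that decentralized agents can guarantee is

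$$W_n=\inf_{(c,d)}\ \max\Big\{\frac1n\sum_iv(\nu_i):\ \mathrm{CVaR}^{\boldsymbol\nu}_{\omega_n}(c)\le d+\varepsilon\Big\}.$$

Call a random distribution $\nu$ on $[k]$ *$\lambda$-admissible* if

$$\mathbb E\big[\bar\nu(a)^{1/\lambda}\big]\le\bar\pi(a)\qquad\text{for every }a\in[k].\tag{3}$$

Its law describes the proportions of agents assigned to different local policies, which we call *roles*.

**Theorem 1 (Exact limit).** *In the setting above,*

$$\lim_{n\to\infty}W_n=\max\{\mathbb E\,v(\nu):\ \nu\text{ is }\lambda_*\text{-admissible}\}.$$

The proof is in Appendix C. Thus the worst case over all monotone functions of $n$ variables reduces to $k-1$ scalar inequalities.

Now take the Boltzmann reference $\pi\propto e^{R/\beta}$, for which $v(\nu)=v(\pi)-\beta D_{KL}(\nu\|\pi)$. The limiting loss per agent is $\beta\Phi_\pi(\lambda_*)$, where

$$\Phi_\pi(\lambda)=\min\{\mathbb E\,D_{KL}(\nu\|\pi):\ \nu\text{ is }\lambda\text{-admissible}\}.$$

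Define

$$\Phi(\lambda)=\sup_{k,\pi}\Phi_\pi(\lambda),\qquad \varphi(\lambda)=\log\lambda-1+\frac1\lambda .$$

**Theorem 2 (Closed form and transition).**

1. *For $1\le\lambda\le2$, $\Phi(\lambda)=\varphi(\lambda)$. The single role $\pi^{[\lambda]}$ always costs at most this amount.*
2. *For $\lambda>2$, $\Phi(\lambda)<\varphi(\lambda)$. If $\pi$ is uniform and $k$ is large enough in terms of $\lambda$, no single role attains $\Phi_\pi(\lambda)$.*
3. *For all $\lambda\ge1$, $\Phi(\lambda)\le1$, and $\Phi(\lambda)\to1$ as $\lambda\to\infty$.*

The proof is in Appendix D.

### 3.2 Theoretical Analysis

Given a product policy $\boldsymbol\pi$, an exponent $\lambda$ and a set $B$ of agents, define the product policy $\boldsymbol\nu^B$ as follows. Agents in $B$, called *guards*, play their most cautious action. Every other agent plays $\pi_i^{[\lambda]}$.

**Theorem 3 (Safety amplification).** *Let $1<\lambda_1<\lambda$ and $0<p_0\le1/2$. There is a constant $C=C(\lambda_1,\lambda,p_0)$ with the following property. Let $\boldsymbol\pi$ be a product policy whose nonzero local probabilities are at least $p_0$. Let $D$ be a down-set with $\boldsymbol\pi(D)\ge e^{-K}$, where $K\ge1$. For every $\omega\in(0,1)$, some set $B$ satisfies*

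$$\boldsymbol\nu^B(D)\ge1-\omega,\qquad |B|\le M(K,\omega):=CK\,(K/\omega)^{1/(\lambda_1-1)}.\tag{4}$$

The proof is in Appendix A. It maximizes a hypercontractive operator norm restricted to the safe set. The maximizer yields a safe correlated policy in which coordinates are rarely constrained by the others. Extremality then shows that the distortion raises the probabilities of those rare events to the power $\lambda_1$.

Under (2), the number of guards is $o(n)$ whenever $\lambda_1>\lambda_*$. The next lemma gives the matching obstruction.

**Lemma 1 (Necessity of the role constraints).** *In the setting of Theorem 1, fix $\delta>0$. For all large $n$ there is a down-set $D$ with $\pi^{\otimes n}(D)\ge e^{-K_n}$ such that every product policy with $\boldsymbol\nu(D)\ge1-\omega_n$ satisfies*

$$\frac1n\sum_i\bar\nu_i(a)^{1/\lambda_*}\le\bar\pi(a)+3\delta\qquad\text{for every }a.$$

The proof is in Appendix B.

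### 3.3 Decentralization in Markov Games

**Assumption 1 (Monotone cost critics).** At each $(t,s)$, the action sets can be ordered so that the following holds for every $j$ and $x$. The probability that the $j$th cost-to-go exceeds $x$, when $\mathbf a$ is played and $\Pi$ is followed afterwards, is monotone in $\mathbf a$.

The orders may depend on $(t,s)$, and the assumption concerns only the policy $\Pi$. The weighted sum of local quantile functions in WCMASAC has this form when the weights are nonnegative and each agent's quantile functions are pointwise ordered, in the same way for all constraints.

Let $Q^\Pi_t$ denote the soft action-value function of $\Pi$.

**Theorem 4 (Markov games).** *Let $\Pi$ satisfy Assumption 1. Suppose that each $\Pi_t(\cdot|s)$ is $K$-coordinated, $K\ge1$, over a product $\boldsymbol\pi_t(\cdot|s)$ whose local probabilities are all at least $p_0$. Suppose that changing one agent's action changes $Q_t^\Pi-\beta\log\boldsymbol\pi_t$ by at most $L$. Fix $1<\lambda_1<\lambda$ and $\varepsilon,\omega\in(0,1)$, and put*

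$$M=M\Big(K+\log\frac{2T}{\varepsilon\omega},\ \frac{\varepsilon\omega}{2T}\Big).$$

*Then there is a lottery over at most $h$ decentralized Markov policies, drawn once before the episode, under which*

$$\mathrm{CVaR}_\omega(C_j)\le\mathrm{CVaR}^\Pi_\omega(C_j)+\varepsilon\qquad(1\le j\le h).$$

*Every policy $\boldsymbol\nu$ in the lottery satisfies*

$$\frac{J(\Pi)-J(\boldsymbol\nu)}T\le\beta\Big(n\varphi(\lambda)+M\log\frac1{p_0}\Big)+L\Big((\lambda-1)n+M+\sqrt{nK/2}\Big).$$

The proof is in Appendix E. With one constraint, no shared randomness is needed.

If $Q^\Pi$ is additive and $\boldsymbol\pi$ is its Boltzmann policy, then $L=0$. Under (2), with $p_0$ fixed and $T/\varepsilon=n^{o(1)}$, the loss per agent and step is then at most $\beta\varphi(\lambda_*)+o(1)$. For $\lambda_*\le2$, Theorems 1 and 2 show that no smaller constant works for all action sets.

## 4 Examples and Discussion

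**Size of the price.** The price vanishes when both $K_n$ and $1/\omega_n$ are subpolynomial. At a fixed risk level, removing $n^{1/3}$ nats of coordination can cost $\varphi(3/2)\approx0.072$ nats *per agent*. Removing $\sqrt n$ nats can cost $\varphi(2)\approx0.193$ per agent. The latter price also arises from a single nat of coordination at risk level $1/n$. A sublinear amount of coordination can therefore be worth a linear amount of soft value, however the local policies are trained.

**RIGM alone is insufficient.** Take $k=2$, uniform $\pi$ and $n\ge2$. Let $c=0$ when an even number of agents play action 2 and $c=1/2$ otherwise, except that $c(2,\dots,2)=1$. The maximizer is unique, so the argmax condition of RIGM holds with local scores $a_i$. The uniform policy on $\{c=0\}$ is $2$-coordinated and has zero cost.

A product policy with $\mathrm{CVaR}_{1/4}(c)<1/2$ has odd parity with probability at most $1/4$. Hence $\prod_i|1-2\nu_i(2)|\ge1/2$, which gives $\sum_i\min_a\nu_i(a)\le(\log2)/2$. Its total entropy is $O(\log n)$. Almost all exploration is lost in a regime where monotone costs have price zero.

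## 5 Conclusion

For large one-step teams of identical agents with additive rewards and monotone costs, the worst-case price of decentralized safe exploration is given by a single-agent formula. In the worst case over action sets, a common proportional hazards distortion is optimal up to $\lambda=2$, and distinct roles are better beyond it. The distortion also gives guarantees in Markov games with monotone critics. The exact limit is asymptotic and worst-case, so a particular cost may be much cheaper. Finding the guards efficiently from data remains open.

## Appendix A: Proof of Theorem 3

The use of hypercontractivity on rare coordinate events goes back to Kahn, Kalai, and Linial (1988). The passage to large exponents follows Ahlswede and Gács (1976). Choosing a bias at which total influence is small is a device of Dinur and Safra (2005). Here these ideas are applied to the maximizer of a restricted norm.

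### A.1 A two-point inequality

**Lemma 2.** *Let $\lambda_1>1$, and let $(p,\ell)$ range over a compact subset of $(0,1)\times(\lambda_1,\infty)$. Let $Y\le X$ be bits with $\mathbb EX=p$ and $\mathbb EY=p^\ell$. There is a single $t>1$ such that every nonconstant $f:\{0,1\}\to[0,\infty)$ satisfies*

$$\|\mathbb E[f(X)|Y]\|_{\lambda_1t}<\|f(X)\|_t.\tag{5}$$

*Consequently, with $r=t/(t-1)$ and $u=\lambda_1t/(\lambda_1t-1)$, every nonconstant $\alpha\ge0$ satisfies*

$$\|\mathbb E[\alpha(Y)|X]\|_r<\|\alpha(Y)\|_u.\tag{6}$$

*Proof.* Put $b(m)=1-(1-m)/(1-m^\ell)$, which is increasing by convexity of $m^\ell$. Then $b:=b(p)=\Pr(X=1|Y=0)$. Let $Z=\mathbb E[X|Y]$. We first show that

$$\|e^{zZ}\|_\ell\le\mathbb Ee^{zX}\qquad(z\in\mathbb R).\tag{7}$$

The $\ell$th power of the left side is $p^\ell e^{\ell z}+(1-p^\ell)e^{\ell bz}$. Substituting $m=pe^z/(1-p+pe^z)$ turns (7) into $\psi(m)\ge\psi(p)$, where

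$$\psi(m)=\log(1-m^\ell)-\ell b\log m-\ell(1-b)\log(1-m).$$

This holds because $\psi'(m)=\ell\,(b(m)-b(p))/(m(1-m))$.

Now normalize $\max f=1$, and let $z=t\log(f(1)/f(0))\in[-\infty,\infty]$. Let $b_0>0$ be a uniform lower bound on $\min(b,1-b)$.

*Large $|z|$.* If $|z|\ge z_0$ and $t\ge z_0$, then

$$\mathbb E[f|Y=0]^t\le\big(1-b_0(1-e^{-z_0/t})\big)^t\le e^{-b_0z_0/2}.$$

Raise (5) to the power $\lambda_1t$. If $f(1)=1$, its left side is at most $p^\ell+e^{-b_0z_0/2}$ and its right side is at least $p^{\lambda_1}$. If $f(0)=1$, the corresponding bounds are $e^{-b_0z_0/2}$ and $(1-p)^{\lambda_1}$. A sufficiently large fixed $z_0$ settles both cases.

*Bounded $|z|$.* For $|z|\le z_0$, define

$$\Delta_t(z)=\log(1-p+pe^z)-\frac1{\lambda_1}\log\Big(p^\ell e^{\lambda_1z}+(1-p^\ell)(1-b+be^{z/t})^{\lambda_1t}\Big).$$

We need $\Delta_t(z)>0$ for $z\ne0$. We have $\Delta_t(0)=\Delta_t'(0)=0$. As $t\to\infty$, $\Delta_t$ converges with two derivatives, uniformly in $(z,p,\ell)$, to

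$$\Delta_\infty(z)=\log\mathbb Ee^{zX}-\log\|e^{zZ}\|_{\lambda_1}\ \ge\ \log\|e^{zZ}\|_\ell-\log\|e^{zZ}\|_{\lambda_1}.$$

The last expression is positive for $z\neq0$ and has second derivative $(\ell-\lambda_1)\operatorname{Var}Z>0$ at zero. Hence $\Delta_\infty\ge cz^2$ for a uniform $c>0$, and $\Delta_t\ge cz^2/2$ for large $t$. This proves (5).

For (6), the function $f=\mathbb E[\alpha(Y)|X]^{r-1}$ is nonconstant. Hölder's inequality and (5) give

$$\|\mathbb E[\alpha|X]\|_r\|f\|_t=\mathbb E[\alpha(Y)f(X)]<\|\alpha\|_u\|f\|_t.\qquad\square$$

### A.2 Reduction to bits

Let $a^1<\dots<a^m$ be the support of $\pi_i$. Give agent $i$ independent bits with success probabilities

$$\bar\pi_i(a^{j+1})/\bar\pi_i(a^j)\in[p_0,1-p_0],\qquad j<m.$$

The agent plays $a^j$ if its first zero is bit $j$, and $a^m$ if there is no zero. This map is monotone and produces $\pi_i$. Raising all success probabilities to the power $\lambda$ produces $\pi_i^{[\lambda]}$.

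From now on $i$ indexes bits, $p_i$ is the success probability of bit $i$, and $D$ is a down-set in the cube. Let $\mu^s$ be the product measure with probabilities $p_i^s$. For a set $I$ of bits, let $D_I$ consist of the points that lie in $D$ after the bits in $I$ are set to zero.

It suffices to find $I$ with $|I|\le M(K,\omega)$ and $\mu^\lambda(D_I)\ge1-\omega$. The owners of these bits then serve as guards.

### A.3 The extremal problem

Fix $\sigma>1$ and $\tau$ with $\sigma\lambda_1<\tau<\lambda$. For $s\in[1,\sigma]$, couple $X\sim\mu^s$ and $Y\sim\mu^\tau$ so that $Y\le X$, independently across coordinates. Write

$$\mathcal T_sg=\mathbb E[g(Y)|X],\qquad \mathcal T_s^*f=\mathbb E[f(X)|Y].$$

Lemma 2, with $\ell=\tau/s$, supplies exponents $t,r,u$ valid for all coordinates and all such $s$. Fix $\delta\in(0,1)$ with

$$(1-\delta)^{r\lambda_1t}\ge(1-p_0)^{\lambda-\tau}.\tag{8}$$

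Below, $c$ and $C$ denote positive constants depending only on $(\lambda_1,\lambda,p_0)$.

A *fibre* in direction $i$ is a pair of points with a given $x_{-i}$. For $g\ge0$, put

$$\alpha_b=\mathbb E[g(Y)\mid X_{-i}=x_{-i},\,Y_i=b],\qquad p=p_i^s,\quad q=p_i^\tau.$$

The two values of $\mathcal T_sg$ on the fibre are $G_0=\alpha_0$ and $G_1=\alpha_0+(q/p)(\alpha_1-\alpha_0)$.

Let $\hat g(y_{-i})$ be the $L^u$ norm of $g(y_{-i},Y_i)$. Then $\|\hat g\|_u=\|g\|_u$. By (6) and Minkowski's inequality,

$$(1-p)G_0^r+pG_1^r\ \le\ \|\alpha\|_u^r\ \le\ (\mathcal T_s\hat g)^r.\tag{9}$$

The first inequality is strict unless $\alpha_0=\alpha_1$. Applying (9) to each coordinate in turn gives $\|\mathcal T_sg\|_r\le\|g\|_u$.

Define

$$\Lambda(I,s)=\max\big\{\mathbb E[1_{D_I}(X)\,(\mathcal T_sg)(X)^r]:\ g\ge0,\ \|g\|_u=1\big\}.$$

This quantity lies in $(0,1]$ and is continuous in $s$. Taking $g=1$ shows that $\Lambda(\emptyset,1)\ge e^{-K}$.

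Let $\eta\in(0,1]$ and $A=2K/(\sigma-1)$. Choose $(I,s)$ to maximize

$$\log\Lambda(I,s)-\eta|I|-A(s-1).$$

Comparison with $(\emptyset,1)$ gives $|I|\le K/\eta$ and $s<\sigma$.

Write $\Lambda=\Lambda(I,s)$ and take a maximizer $g$. Put

$$G=\mathcal T_sg,\qquad f=1_{D_I}G^{r-1},\qquad F=\mathcal T_s^*f.$$

Let $P$ be the probability measure obtained by weighting the law of $(X,Y)$ by $f(X)g(Y)/\Lambda$. Under $P$ we have $Y\le X\in D_I$, so $Y\in D_I$.

By duality, every $f'\ge0$ supported on $D_I$ satisfies $\|\mathcal T_s^*f'\|_{\lambda_1t}\le\Lambda^{1/r}\|f'\|_t$. Since $\|f\|_t^t=\Lambda$,

$$\Lambda=\mathbb E[gF]\le\|F\|_{\lambda_1t}\le\Lambda.$$

Equality in Hölder's inequality forces $F=\Lambda g^{u-1}$. The marginals of $P$ are therefore

$$P_X=\Lambda^{-1}1_{D_I}G^r\,\mu^s,\qquad P_Y=(F/\Lambda)^{\lambda_1t}\mu^\tau.$$

For an event $E$ determined by $X$, we have $P(E|Y)=\mathcal T_s^*(f1_E)/F$. Applying the dual bound to $f1_E$ gives

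$$\mathbb E_P\big[P(E|Y)^{\lambda_1t}\big]\le P(E)^{\lambda_1}.\tag{10}$$

### A.4 Unbalanced fibres are rare

A fibre is *full* if both its points lie in $D_I$, and *blocked* if only the point with $x_i=0$ does. It is *balanced* if it is full and $\min\alpha\ge(1-\delta)\max\alpha$. Let $E_i$ be the event that the fibre of $X$ in direction $i$ is not balanced. We claim that

$$P(E_i)\le C\eta,\qquad \sum_iP(E_i)\le CK.\tag{11}$$

Conditionally on $x_{-i}$, the *contribution* of a fibre to $\Lambda$ is $(1-p)G_0^r+pG_1^r$ if it is full, and $(1-p)G_0^r$ if it is blocked. Fibres with $\alpha=0$ contribute nothing.

*First bound.* Use $\hat g$ as a test function for $\Lambda(I\cup\{i\},s)$. The set $D_{I\cup\{i\}}$ contains both points of every full or blocked fibre. By (9), no contribution decreases.

On an unbalanced fibre the contribution increases by a factor of at least $1+c$. For full fibres this follows from strictness in (9), and for blocked fibres from $G_1>0$. The factor is uniform by compactness, after normalizing $\max\alpha=1$. Thus

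$$\Lambda\,(1+cP(E_i))\le\Lambda(I\cup\{i\},s)\le e^\eta\Lambda .$$

*Second bound.* Keep $g$ fixed and increase $s$. Each $p=p_i^s$ decreases at a rate of at least $c$. The derivative of a fibre's contribution with respect to $-p$ is

$$\begin{cases}G_0^r-G_1^r-rG_1^{r-1}(G_0-G_1)&\text{if it is full},\\ G_0^r&\text{if it is blocked}.\end{cases}$$

Both expressions are nonnegative. On unbalanced fibres they are at least $c$ times the contribution, by strict convexity of $x^r$ and compactness.

Summing the partial derivatives shows that $\mathbb E[1_{D_I}(\mathcal T_sg)^r]$ has derivative at least $c\Lambda\sum_iP(E_i)$ in $s$. Maximality of $(I,s)$ and $s<\sigma$ bound this derivative by $A\Lambda$. This proves (11).

### A.5 Coupling with independent bits

For given $y_{-i}$, let $y^0$ and $y^1$ be its two completions. Call $y_{-i}$ *bad* if

$$F(y^1)<(1-\delta)^rF(y^0).$$

On a balanced fibre, the value of $f$ at $x_i=1$ is at least $(1-\delta)^{r-1}$ times either of its values. Also, $Y_i=1$ forces $X_i=1$. Consequently, whenever $F(y^0)>0$,

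$$F(y^1)\ge(1-\delta)^{r-1}F(y^0)\big(1-P(E_i|Y=y^0)\big).$$

If $y_{-i}$ is bad, it follows that $P(E_i|Y=y^0)>\delta$. The formula for $P_Y$ also gives $P(Y_i=0|y_{-i})\ge1-q\ge p_0$ in this case. Markov's inequality and (10) yield

$$P(Y_{-i}\text{ is bad})\le p_0^{-1}\delta^{-\lambda_1t}P(E_i)^{\lambda_1}.$$

If $y_{-i}$ has positive probability and is not bad, the formula for $P_Y$ and (8) give

$$P(Y_i=1|y_{-i})\ge(1-\delta)^{r\lambda_1t}p_i^\tau\ge p_i^\lambda.$$

Take independent uniform variables $V_i$ on $[0,1]$. Generate $Y\sim P_Y$ sequentially by $Y_i=1\{V_i\le P(Y_i=1|Y_{<i})\}$, and put $Y_i'=1\{V_i\le p_i^\lambda\}$. Then $Y'\sim\mu^\lambda$. By Jensen's inequality,

$$\Pr(Y_i'>Y_i)=\mathbb E\big(p_i^\lambda-P(Y_i=1|Y_{<i})\big)_+\le\mathbb E\big(p_i^\lambda-P(Y_i=1|Y_{-i})\big)_+\le P(Y_{-i}\text{ is bad}).$$

Since $Y'\le Y$ implies $Y'\in D_I$, (11) gives

$$1-\mu^\lambda(D_I)\le C\sum_iP(E_i)^{\lambda_1}\le C'K\eta^{\lambda_1-1},$$

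where we may take $C'\ge1$. Choose $\eta=(\omega/(C'K))^{1/(\lambda_1-1)}$. The bound $|I|\le K/\eta$ is then (4). $\square$

## Appendix B: Proof of Lemma 1

We use random clauses, as do Ajtai and Linial (1993) and Bourgain, Kahn, and Kalai (2014). Including many widths at once lets one cost obstruct all product policies. Assume without loss of generality that $\delta<1$, and set $W=\lceil2\log n/\log(1+\delta)\rceil$.

**Claim.** *Fix $p\in(0,1)$ and $b>0$. There is $c>0$ such that, for large $n$, some family $\mathcal E$ of nonempty subsets of $[n]$ of size at most $W$ has these properties:*

1. *$\sum_{e\in\mathcal E}p^{|e|}\le bK_n$.*
2. *Every $x\in[0,1]^n$ with mean at least $p+2\delta$ has some $e\in\mathcal E$ with $\prod_{i\in e}x_i\ge n^{\kappa-1+c}$.*

*Proof.* Let $K'=bK_n/(4W)$. For each $1\le w\le W$, independently draw a Poisson number of uniform tuples in $[n]^w$, with mean $K'p^{-w}$. Each tuple contributes its set of entries to $\mathcal E$.

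An entry repeats an earlier one with conditional probability at most $W/n$. The expected sum in property 1 is therefore at most

$$K'\sum_{w\le W}p^{-w}(p+W/n)^w\le2K'W$$

for large $n$. So property 1 holds with probability at least $1/2$.

For property 2, round $x$ down to multiples of $\delta$. There are at most $(1+1/\delta)^n$ rounded vectors, and each relevant one has mean $\bar x\ge p(1+\delta)$. Fix one. Put

$$a=\frac{\log(1+\delta)}{\log(1/\delta)},\qquad \tau=n^{-(1-\kappa)/(1+a/2)}=:n^{\kappa-1+c}.$$

Call a tuple *good* if the product $Z_w$ of its $x$-values is at least $\tau$. Removing repeated entries can only increase this product.

The number of good tuples is Poisson. Changing measure so that entries are drawn independently with probabilities $x_i/(n\bar x)$, its mean is

$$K'\,\tilde{\mathbb E}\sum_{w\le W}(\bar x/p)^w\,Z_w^{-1}\,1\{Z_w\ge\tau\}.$$

Under the new measure every factor is at least $\delta$. Let $w$ be the last index up to $W$ with $Z_w\ge\tau$; for large $n$, $w\ge1$. If $w=W$, the corresponding summand is at least $n^2$. Otherwise $Z_w<\tau/\delta$ and $\delta^{w+1}<\tau$, so the summand is at least $(\delta/2)\tau^{-1-a}$.

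Since $K'=n^{\kappa+o(1)}$, the Poisson mean is at least $n^{1+c'}$ for some $c'>0$ independent of $x$. A union bound over rounded vectors proves property 2 with probability $1-o(1)$. $\square$

For each action $a\ge2$, take a family $\mathcal E_a$ from the claim with $p=\bar\pi(a)$ and $b=(1-p)/k$. Say that $e\in\mathcal E_a$ is *violated* if all its agents play actions at least $a$. Let $D$ be the down-set on which no clause is violated.

Decreasing events are positively correlated under a product measure (Harris 1960). Together with $-\log(1-y)\le y/(1-p)$ for $y\le p$, this gives

$$\pi^{\otimes n}(D)\ge\prod_{a\ge2}\prod_{e\in\mathcal E_a}\big(1-\bar\pi(a)^{|e|}\big)\ge e^{-K_n}.$$

Suppose that $x_i=\bar\nu_i(a)^{1/\lambda_*}$ has mean greater than $\bar\pi(a)+3\delta$. Necessarily $a\ge2$. Apply property 2 repeatedly, each time setting $x_i=0$ on the clause just found. This produces $\lfloor\delta n/W\rfloor$ disjoint clauses.

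Under $\boldsymbol\nu$ they are violated independently, each with probability at least

$$n^{\lambda_*(\kappa-1+c)}=n^{-1-\theta+\lambda_*c}.$$

Therefore $\boldsymbol\nu(D^c)\ge1-\exp(-n^{-\theta+\lambda_*c-o(1)})$. By (2) and $\omega_n\le1/2$, this exceeds $\omega_n$ for large $n$. $\square$

## Appendix C: Proof of Theorem 1

The vectors $(v(\nu),(\bar\nu(a)^{1/\lambda_*})_a)$ form a compact set in finite dimension. Its convex hull is compact. Hence the maximum $V$ in the theorem is attained by finitely many roles $\nu_z$, with weights $\zeta_z$.

**Achievability.** Fix an instance with its safe joint policy $\Pi$, and let $D=\{c\le d\}$. The CVaR constraint gives $\Pi(D)\ge1-\omega_n\ge1/2$, so $\pi^{\otimes n}(D)\ge e^{-K_n}/2$.

Put $\rho_z=\nu_z^{[1/\lambda_*]}$. By (3), the mixture $\sum_z\zeta_z\rho_z$ is stochastically below $\pi$. Thus, for independent $z_i\sim\zeta$,

$$\mathbb E\Big[\Big(\bigotimes_i\rho_{z_i}\Big)(D)\Big]\ge e^{-K_n}/2.$$

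Fix $\delta>0$. By Hoeffding's inequality, the empirical role frequencies are all within $\delta$ of $\zeta$ except with probability $e^{-\Omega(n)}$. This is below $e^{-K_n}/4$ for large $n$. Some assignment with such frequencies therefore has $(\bigotimes_i\rho_{z_i})(D)\ge e^{-K_n}/4$.

Fix $\lambda>\lambda_1>\lambda_*$. Apply Theorem 3 to this product, with failure probability $\varepsilon\omega_n$. The constant $p_0$ depends only on the finite list of roles. The number of guards is at most

$$n^{\kappa+(\kappa+\theta)/(\lambda_1-1)+o(1)}=o(n).$$

Taking $x=d$ in (1) shows that the resulting policy has CVaR at most $d+\varepsilon$. Its value per agent is at least

$$\sum_z\zeta_z\,v(\rho_z^{[\lambda]})-O(\delta)-o(1),$$

uniformly over instances. Letting $\delta\to0$ and $\lambda\downarrow\lambda_*$ gives $\liminf W_n\ge V$.

**Converse.** Take $D$ from Lemma 1, $c=1_{D^c}$ and $d=0$. The policy $\pi^{\otimes n}(\cdot|D)$ shows that this is an instance.

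A product policy has CVaR equal to $\min\{1,\boldsymbol\nu(D^c)/\omega_n\}$. Since $\varepsilon<1$, feasibility implies $\boldsymbol\nu(D^c)\le\omega_n$. By Lemma 1, the local policy of a uniformly random agent then satisfies (3) up to $3\delta$. By compactness, the maximum under these relaxed constraints tends to $V$ as $\delta\to0$. Hence $\limsup W_n\le V$. $\square$

## Appendix D: Proof of Theorem 2

Put $\gamma=\lambda-1$. Consider a law on $[0,1]$ with density $f$ and survival function $G^\lambda$. Since $\int f\log G^\lambda=-1$,

$$\int f\log f=\varphi(\lambda)+\int f\log\frac f{\lambda G^\gamma}.\tag{12}$$

Suppose that a random law of this kind satisfies $\mathbb EG(x)\le1-x$ for all $x$. Its image under the quantile map of any $\pi$ is $\lambda$-admissible. By data processing, $\Phi(\lambda)\le\mathbb E\int f\log f$.

**Part 1.** The choice $G=1-x$ gives $D_{KL}(\pi^{[\lambda]}\|\pi)\le\varphi(\lambda)$ for all $\pi$ and $\lambda\ge1$.

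Conversely, let $\pi$ be uniform on $[k]$. Represent $\nu$ by the density equal to $k\nu(a)$ on the $a$th interval of length $1/k$. By (12) and $\log y\ge1-1/y$,

$$D_{KL}(\nu\|\pi)\ge\varphi(\lambda)+1-\lambda\int G^\gamma\ge\varphi(\lambda)+1-\frac\lambda k\sum_a\big(\bar\nu(a)^{1/\lambda}\big)^\gamma.$$

For $0<\gamma\le1$, Jensen's inequality and (3) bound the expectation of the sum by $\sum_{a=1}^k(a/k)^\gamma\le k/\lambda+1$. Thus $\Phi_\pi(\lambda)\ge\varphi(\lambda)-\lambda/k$, and we let $k\to\infty$. The case $\lambda=1$ is immediate.

**Part 2.** For a single role, Jensen's inequality is unnecessary. Its cost under uniform $\pi$ is therefore at least $\varphi(\lambda)-\lambda/k$ for every $\lambda$. It remains to prove $\Phi(\lambda)<\varphi(\lambda)$ when $\gamma>1$.

Use the variable $y=1-x$. Take two equally likely roles $G_\pm(y)=y\pm\xi g(y)$, where $g$ is smooth with compact support in $(0,1)$. For small $\xi$ both are increasing, and their mean is $y$. By (12), their average cost minus $\varphi(\lambda)$ is

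$$\frac\lambda2\sum_\pm\int G_\pm^\gamma G_\pm'\log G_\pm'\,dy=\frac{\lambda\xi^2}2\int\Big(y^\gamma g'^2-\gamma(\gamma-1)y^{\gamma-2}g^2\Big)dy+O(\xi^3),$$

after one integration by parts. Substituting $g(y)=y^{(1-\gamma)/2}b(\log y)$ turns the last integral into

$$\int_{-\infty}^0\Big(b'(s)^2-\frac{(\gamma-1)(3\gamma+1)}4\,b(s)^2\Big)ds.$$

For $\gamma>1$, this is negative when $b$ is a sufficiently wide dilation of a smooth bump. Taking $\xi$ small completes the proof.

**Part 3.** Take the uniform law on $[0,Z]$, with $Z$ uniform on $[0,1]$. Then $\mathbb EG(x)\le\Pr(Z>x)=1-x$, and the expected cost is $\mathbb E\log(1/Z)=1$.

For the limit, fix uniform $\pi$ on $[k]$. Consider any weak subsequential limit of optimal role distributions as $\lambda\to\infty$. By (3),

$$\Pr(\bar\nu(a)>\delta)\le\bar\pi(a)\,\delta^{-1/\lambda}\qquad(\delta>0).$$

The limit therefore satisfies $\Pr(\bar\nu(a)>0)\le\bar\pi(a)$. The largest action $a_{\max}$ in the support of $\nu$ is thus stochastically below a uniform action. Since $D_{KL}(\nu\|\pi)\ge\log(k/a_{\max})$,

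$$\liminf_{\lambda\to\infty}\Phi_\pi(\lambda)\ge\frac1k\sum_{a=1}^k\log\frac ka .$$

The right side tends to $1$ as $k\to\infty$. $\square$

## Appendix E: Proof of Theorem 4

Put $\varepsilon'=\varepsilon\omega/T$.

**One state.** Fix $(t,s)$ and suppress it from the notation. Let $F$ be monotone with values in $[0,1]$. The down-set $D=\{F\le\mathbb E_\Pi F+\varepsilon'/2\}$ has $\Pi(D)\ge\varepsilon'/2$. This is immediate if the threshold is at least one, and follows from Markov's inequality otherwise. Hence $\boldsymbol\pi(D)\ge e^{-K}\varepsilon'/2$.

Theorem 3 gives a set $B$ with $|B|\le M$ and $\mathbb E_{\boldsymbol\nu^B}F\le\mathbb E_\Pi F+\varepsilon'$. The functions $F$ form a polytope, and there are finitely many sets $B$. By the minimax theorem, a single mixture $\tilde\Pi_t(\cdot|s)$ of these policies $\boldsymbol\nu^B$ satisfies the inequality for all monotone $F$ at once.

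**The whole episode.** Replace $\Pi$ by $\tilde\Pi$ at steps $1,2,\dots,T$, in that order. When step $t$ is replaced, all later steps still follow $\Pi$. By Assumption 1, the probability that $C_j>x$, given the history and $\mathbf a_t$, is monotone in $\mathbf a_t$. Each replacement therefore raises $\Pr(C_j>x)$ by at most $\varepsilon'$.

Let $x_j\in[0,1]$ minimize (1) for $C_j$ under $\Pi$. Integrating the tail bound gives

$$\mathbb E^{\tilde\Pi}(C_j-x_j)_+\le\mathbb E^\Pi(C_j-x_j)_+ +\varepsilon\omega\qquad(1\le j\le h).$$

Drawing the guard sets for all $(t,s)$ independently in advance represents $\tilde\Pi$ as a lottery over finitely many decentralized Markov policies. The displayed inequalities are linear in the lottery weights.

Minimize the first left-hand side over all weights that satisfy the other $h-1$ inequalities and sum to one. A basic optimal solution has at most $h$ nonzero weights and satisfies all $h$ inequalities. By (1), it has the required CVaR bounds.

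**Value.** Put $\Delta=Q_t^\Pi-\beta\log\boldsymbol\pi_t$. Every distribution $\rho$ on joint actions satisfies

$$\mathbb E_\rho Q_t^\Pi+\beta\mathcal H(\rho)=\mathbb E_\rho\Delta-\beta D_{KL}(\rho\|\boldsymbol\pi_t).$$

Telescoping the soft Bellman equations of $\Pi$ along a trajectory of $\boldsymbol\nu$ gives

$$J(\Pi)-J(\boldsymbol\nu)\le\sum_t\mathbb E^{\boldsymbol\nu}\Big[\mathbb E_{\Pi_t}\Delta-\mathbb E_{\boldsymbol\nu_t}\Delta+\beta D_{KL}(\boldsymbol\nu_t\|\boldsymbol\pi_t)\Big].$$

By Appendix D, the divergence is at most $n\varphi(\lambda)+M\log(1/p_0)$.

Since $\pi_i^{[\lambda]}\le\lambda\pi_i$, each non-guard moves by at most $\lambda-1$ in total variation. Replacing the agents one at a time gives

$$|\mathbb E_{\boldsymbol\pi_t}\Delta-\mathbb E_{\boldsymbol\nu_t}\Delta|\le L\big((\lambda-1)n+M\big).$$

Finally, the bounded differences inequality (McDiarmid 1989) states that $\log\mathbb E_{\boldsymbol\pi_t}e^{z(\Delta-\mathbb E_{\boldsymbol\pi_t}\Delta)}\le z^2nL^2/8$ for all real $z$. Using Jensen's inequality and $\Pi_t\le e^K\boldsymbol\pi_t$, and optimizing over $z$, we obtain

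$$|\mathbb E_{\Pi_t}\Delta-\mathbb E_{\boldsymbol\pi_t}\Delta|\le L\sqrt{nK/2}.\tag{13}$$

Adding the three bounds proves the theorem. $\square$
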